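# Two Profit Streams under Volatility Ambiguity: Sharp Regularity of the Investment Trigger and a Reversed Effect of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study perpetual irreversible investment by a risk-neutral, ambiguity-averse firm with two geometric profit streams. Their covariance rate is only known to lie in a compact convex set of matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$. The firm invests at a trigger curve that is locally $C^{1,\alpha}$ for every $\alpha<p-1$, where $p=\pi/(2\arctan(\overline\sigma/\underline\sigma))$. This exponent cannot be raised: it is attained when the firm does not know which stream is the volatile one. In that example, giving the low volatility to the currently larger stream is a worst case, the trigger has a point of infinite curvature, and the investment region is not convex. With zero drift and a high enough discount rate, adding a suitable unambiguous risk to every scenario makes the firm invest in states where it would otherwise wait.

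Keywords: Optimal Stopping; Volatility Ambiguity; Real Options; Free Boundary

JEL Codes: C61, D81, G31

## 1 Introduction

The real options rule has three familiar features. The firm invests when profit reaches a trigger, the option is convex in profit, and more risk raises the trigger. Couanau examines this rule when only bounds on volatility are known. For a risk-neutral firm with one profit stream, the worst case is the constant lowest volatility. The firm therefore acts like a Bayesian, and all three features survive. That paper expects richer worst cases from non-monotone or path-dependent payoffs. We keep the payoff linear and the horizon infinite, and determine how much survives when a second stream is added.

Why should a second stream matter? Variances are totally ordered, but covariance matrices are not. The scenario that makes total profit least volatile can depend on the composition of profit. The Hamilton-Jacobi-Bellman (HJB) equation is then nonlinear even at the trigger, where the classical analysis takes place.

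Our first result is positive. Suppose all admissible covariance matrices have eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$, and set

$$p=\frac{\pi}{2\arctan(\overline\sigma/\underline\sigma)}\in(1,2).\tag{1}$$

Then the trigger, as a function of composition, is locally $C^{1,\alpha}$ for every $\alpha<p-1$.

Our second result shows that this is the limit. Suppose the firm knows the sum of two variances but not its division between two uncorrelated streams. We identify a worst-case prior, and prove that the trigger falls away from equal profits at exactly the power $p$. Any positive amount of this ambiguity destroys both the smoothness of the trigger and the convexity of the option.

Our third result concerns risk in the same example. We add a known, sufficiently large shock that moves the two streams in opposite directions. This weakly raises the variance of every portfolio in every scenario. Yet, with zero drift and a high enough discount rate, it strictly lowers the trigger at equal profits.

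Section 2 reviews earlier work. Section 3 sets out the model and the regularity theorem, Section 4 develops the example, and Section 5 concludes. Tools and proofs are in the appendices.

## 2 Related literature

The investment model is due to McDonald and Siegel (1986). With several factors and no ambiguity, Olsen and Stensland (1992) and Dammann and Ferrari (2022) show that volatility raises the value of waiting. The latter study our problem with independent streams and known volatilities, and obtain a convex investment region. Bar-Ilan and Strange (1996) find that risk can hasten investment when there are construction lags and an exit option. Our model has neither.

Bayraktar and Yao (2014) and Nutz and Zhang (2015) characterize optimal stopping under non-dominated priors. Christensen and Alvarez (2019) solve two-dimensional problems under drift ambiguity. Ekström, Janson and Tysk (2005) show that state-dependent covariances typically fail to preserve convexity in several dimensions. In our example the ambiguity set is constant, and state dependence comes from the worst case. That worst case is a rank-based diffusion of the kind studied by Fernholz, Ichiba, Karatzas and Prokaj (2013).

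Our HJB equation is a fully nonlinear obstacle problem. For linear equations with smooth data, regular free boundaries are smooth (Caffarelli, 1977; Kinderlehrer and Nirenberg, 1977). For convex operators they are $C^{1,\alpha}$ with an unspecified exponent, and the underlying classification of blow-ups extends to concave operators in the plane. See Lee (1998), Lee and Shahgholian (2001), Figalli and Shahgholian (2014), and the recent account in Cao and Li (2026). Caffarelli, De Silva and Savin (2018) and Goffi (2025) give explicit interior regularity for planar equations without an obstacle. We know of no earlier determination of the optimal exponent of the free boundary.

Our proofs adapt the linearization of De Silva (2011), the blow-up scheme of Serra (2015), the doubling of variables of Ishii and Lions (1990), the mirror coupling of Lindvall and Rogers (1986), and the moving planes of Gidas, Ni and Nirenberg (1979). The step that yields the exact exponent is the geometric inequality (8).

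## 3 Optimal stopping with two profit streams

Fix $0<\underline\sigma<\overline\sigma$. Let $\Theta$ be a nonempty compact convex set of symmetric $2\times2$ matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$. Let $B$ be the canonical process on continuous $\mathbb R^2$-valued paths starting at zero. The set of priors $\mathcal P^\Theta$ consists of the laws under which $B$ is a martingale with $d\langle B\rangle_t=A_t\,dt$ and $A_t\in\Theta$. Profits follow

$$dX^i_t=X^i_t(\mu\,dt+dB^i_t),\qquad X^i_0=x_i>0,\qquad i=1,2.$$

The discount rate is $\rho>\max(\mu,0)$ and the cost is $I>0$. Let $\Gamma$ be the set of $[0,\infty]$-valued maps that are stopping times for the augmented filtration under every prior. The value of the option is

$$V(x)=\sup_{\tau\in\Gamma}\inf_{P\in\mathcal P^\Theta}\mathbb E^P\Big[\int_\tau^\infty e^{-\rho t}(X^1_t+X^2_t)\,dt-e^{-\rho\tau}I\Big].$$

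Immediate investment is worth $g(x)=(x_1+x_2)/(\rho-\mu)-I$ under every prior. With $k(x)=x_1+x_2-\rho I$, the premium for waiting is therefore

$$u=V-g=\sup_{\tau\in\Gamma}\inf_{P\in\mathcal P^\Theta}\mathbb E^P\Big[-\int_0^\tau e^{-\rho t}k(X_t)\,dt\Big].\tag{2}$$

### 3.1 Optimal stopping time

Unless stated otherwise, derivatives are taken in the variables $y_i=\log x_i$. We also use the scale $s=(y_1+y_2)/2$ and the composition $\delta=(y_1-y_2)/2$. Define

$$L^Av=\tfrac12\operatorname{tr}\big(A(D^2v-\operatorname{diag}Dv)\big)+\mu(v_1+v_2)-\rho v,\qquad H(v)=\min_{A\in\Theta}L^Av.\tag{3}$$

**Proposition 1** *The premium belongs to $W^{2,q}_{\rm loc}$ for all finite $q$, and*

$$H(u)=k\,\mathbf 1_{\{u>0\}}\ \text{ a.e.},\qquad k>0\ \text{ on }\{u=0\}.$$

*There is a Lipschitz function $s^*$ with $\{u=0\}=\{s\ge s^*(\delta)\}$, and the first entry time $\tau^*$ into this set is optimal. If a Borel map $A(\cdot)$ attains the minimum in $H(u)$ a.e., then a prior with $A_t=A(X_t)$ exists and forms a saddle point with $\tau^*$.*

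We call such a prior a *worst-case prior*. The firm invests when total profit reaches the *trigger*

$$T(\delta)=2e^{s^*(\delta)}\cosh\delta.$$

The one-stream conclusions extend directly if $\Theta$ has a least element $\underline A$ in the positive semidefinite order. The Bayesian value under $\underline A$ is a supremum of affine functions of $x$, hence convex. For its premium, the matrix in (3) has entries $x_ix_jV_{x_ix_j}$, so the minimum is attained at $\underline A$. By the verification argument in Appendix C.1, this Bayesian value equals $V$. Applying this to segments of matrices shows that Bayesian values increase with the covariance. Thus, when a least element exists, the investment region is convex and added risk never lowers the trigger.

### 3.2 Regularity of the trigger

**Theorem 1** *For every $\Theta$ as above and every $\alpha\in(0,p-1)$, the trigger $T$ belongs to $C^{1,\alpha}_{\rm loc}(\mathbb R)$.*

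Only the ratio of the volatility bounds enters. If $\overline\sigma/\underline\sigma=\sqrt3$, then $p=3/2$. As the ratio grows, $p-1$ behaves like $2\underline\sigma/(\pi\overline\sigma)$. The theorem follows from a local result on planar obstacle problems, Proposition 2, which covers concave and convex operators without assuming that they are differentiable.

## 4 Application: which stream is volatile?

Write

$$m=\frac{\overline\sigma^2+\underline\sigma^2}{2},\qquad r=\frac{\overline\sigma^2-\underline\sigma^2}{\overline\sigma^2+\underline\sigma^2},$$

so that $\cos(\pi/p)=-r$. Consider

$$\Theta_0=\{A^\theta=m\operatorname{diag}(1-\theta r,\,1+\theta r):\ |\theta|\le1\}.$$

Its two extreme scenarios give volatility $\underline\sigma$ to one stream and $\overline\sigma$ to the other.

### 4.1 Worst-case prior and shape of the trigger

**Theorem 2** *Let $\Theta=\Theta_0$.*

*(i) A prior that gives volatility $\underline\sigma$ to the currently larger stream and $\overline\sigma$ to the smaller one is a worst-case prior.*

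*(ii) There are constants $c,C>0$ such that, for all small $|\delta|$,*

$$c|\delta|^p\le T(0)-T(\delta)\le C|\delta|^p.$$

*In particular, $T$ is not $C^{1,\alpha}$ near zero for any $\alpha>p-1$.*

*(iii) Neither the investment region nor $V$ is convex in $x$.*

Part (i) is intuitive, because this choice minimizes the current variance of total profit. The proof must also account for its effect on future composition.

To see where $p$ comes from, consider one side of the diagonal $x_1=x_2$, where the equation is now linear. Change coordinates so that its principal part becomes the Laplacian. The right angle between the diagonal and the trigger curve opens to $2\arctan(\overline\sigma/\underline\sigma)$. A positive harmonic function vanishing on the sides of this angle has degree $p$.

Part (iii) has a direct interpretation. There are states $(x_1,x_2)$ and $(x_2,x_1)$ at which the firm invests at once, although it waits at their average. At that average, the risk-neutral firm would pay to avoid a fair, unambiguous lottery between the two states.

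### 4.2 Comparative statics

For $\eta\ge0$, let

$$\Theta_\eta=\Theta_0+\eta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

with trigger $T_\eta$ and value $V_\eta$. Proposition 1 applies with the upper bound $\overline\sigma^2+2\eta$. The differences between scenarios are unchanged, and each scenario has become riskier.

**Theorem 3** *Let $\mu=0$. There is $\eta_0$, depending only on $\underline\sigma$ and $\overline\sigma$, such that for every $\eta\ge\eta_0$ and all sufficiently large $\rho$ (depending on $\eta,\underline\sigma,\overline\sigma$),*

$$T_\eta(0)<T_0(0)-\tfrac12mI.$$

*At states with $x_1=x_2$ and total profit in $[T_\eta(0),T_0(0))$, the added risk makes the firm invest instead of wait, and $V_\eta<V_0$.*

The new shock adds $\eta(x_1-x_2)^2$ to the variance of total profit, which is of second order in the imbalance between the streams. It also makes the imbalance larger. This lets the worst case remove the variance $mr|x_1^2-x_2^2|$, which is of first order. When the firm is impatient, the relevant imbalances are small and the first-order effect dominates.

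### 4.3 Discussion

Enlarging $\Theta$ still weakly lowers the trigger, as is clear from (2). With one stream, this effect of ambiguity is the Bayesian effect of reducing volatility. Theorem 3 shows that the two comparative statics separate with two streams: more ambiguity and more risk can both lower the trigger. The theorem concerns balanced compositions and the stated parameter range. It does not say that risk lowers the trigger everywhere.

## 5 Conclusion

Under volatility ambiguity, the trigger rule extends to two profit streams, and $p-1$ is the exact threshold for the guaranteed Hölder regularity of its slope. Convexity and monotonicity in risk do not extend. We have not settled whether the endpoint $\alpha=p-1$ holds for every ambiguity set, nor the optimal exponent with three or more streams.

## A Analytic tools

Let $\mathbb D_R$ be the disc of radius $R$ and $\mathbb D_R^+$ its upper half. We write $a\asymp b$ when $a/b$ lies between two positive constants. An operator $F$ is *$(\lambda,\Lambda)$-elliptic* if

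$$\lambda\operatorname{tr}N\le F(M+N)-F(M)\le\Lambda\operatorname{tr}N\qquad(N\ge0).$$

The corresponding Pucci operators are $\mathcal M^\pm$.

We use the standard maximum principles, Harnack and Hölder estimates, and existence and stability of viscosity solutions (Gilbarg and Trudinger, 2001; Caffarelli and Cabré, 1995; Crandall, Ishii and Lions, 1992). We also use the following facts for uniformly elliptic equations.

**(A1)** For concave or convex operators, bounded solutions with bounded right-hand side and bounded lower-order coefficients satisfy interior $W^{2,q}$ estimates for all finite $q$ (Caffarelli and Cabré, 1995; Święch, 1997).

**(A2)** If $F$ is concave or convex, solutions of $F(D^2w)=\text{const}$ satisfy interior $C^{2,\alpha_0}$ estimates for some $\alpha_0>0$. They are smooth if $F$ is smooth. Suppose also that $F(0)=0$, that $F(D^2w)=0$ in $\mathbb D_{2R}^+$, and that $w=0$ on the diameter. Then $w$ is $C^2$ up to the diameter, and $\sup_{\mathbb D_R^+}|D^2w|\le CR^{-2}\sup|w|$ (Silvestre and Sirakov, 2014).

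**(A3)** If $\mathcal M^+(D^2w)\ge-\varepsilon$ in $\mathbb D_{2R}^+$ and $w\le0$ on the diameter, then $w\le Cx_2(R^{-1}\sup w^++\varepsilon R)$ in $\mathbb D_R^+$. This is the usual boundary barrier estimate.

**(A4)** In the plane, strong solutions of $\operatorname{tr}(A(x)D^2w)=0$ with measurable $A$ satisfy interior $W^{2,2}$ estimates (Talenti, 1966). Two positive solutions in a Lipschitz epigraph that vanish continuously on its boundary are proportional. To see this, subtract from one the largest multiple of the other that lies below it, and apply the boundary Harnack inequality at all scales (De Silva and Savin, 2020, Theorem 1.1).

**(A5)** A bounded weak solution of $\operatorname{div}(A(x)Dw)=0$ in a half-plane that vanishes on the boundary is zero. For constant coefficients and bounded right-hand side, $W^{1,2}$ solutions vanishing on a $C^{1,\alpha}$ boundary portion satisfy $C^{1,\alpha}$ estimates up to it (Gilbarg and Trudinger, 2001, Theorem 8.27 with scaling, and Corollary 8.36).

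**(A6)** Stochastic equations with bounded measurable, uniformly nondegenerate coefficients have weak solutions. Itô's formula holds for $W^{2,q}_{\rm loc}$ functions, $q>2$, of planar Itô processes with bounded, uniformly nondegenerate coefficients (Krylov, 1980, Chapter 2).

## B The planar obstacle problem

In this appendix $x$ and $y$ are generic points of the plane. We fix $0<\lambda<\Lambda$ and put

$$p=\frac{\pi}{2\arctan\sqrt{\Lambda/\lambda}},\qquad r=\frac{\Lambda-\lambda}{\Lambda+\lambda}=-\cos\frac\pi p,\qquad 0<\alpha<p-1.$$

### B.1 A Liouville theorem

**Lemma 1** *Let $G$ be $(\lambda,\Lambda)$-elliptic and concave or convex, with $G(0)=0$. Suppose $w$ is continuous on $\{x_2\ge0\}$, solves $G(D^2w)=0$ in $\{x_2>0\}$, vanishes on $\{x_2=0\}$, and satisfies $|w|\le C(1+|x|)^{2+\alpha}$. Then $w$ is $x_2$ times an affine function.*

**Proof.** Replacing $w$ by $-w$ if necessary, assume that $G$ is concave. By (A2), $|D^2w|\le C(1+|x|)^\alpha$. Thus $z=w_1$ satisfies

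$$|z|\le Cx_2(1+|x|)^\alpha.\tag{4}$$

The main task is to bound $w_{11}$.

*Step 1: upper bound.* By concavity, $w(x+te_1)+w(x-te_1)-2w(x)$ is a subsolution for $\mathcal M^+$. It vanishes on the boundary and grows sublinearly. Letting $R\to\infty$ in (A3) shows that it is nonpositive. Hence $w_{11}\le0$.

*Step 2: geometry of the coefficients.* Write $G$ as the minimum of its supporting affine functions, and divide each by its coefficient of $w_{22}$. The equation becomes

$$w_{22}+h(w_{11},w_{12})=0,\qquad h(P,Q)=\inf_i(a_iP+2b_iQ+d_i),\qquad h(0,0)=0.\tag{5}$$

Let $K$ be the closed convex hull of the points $(a_i,b_i)$. For $(a,b)\in K$, the matrix $\begin{pmatrix}a&b\\b&1\end{pmatrix}$ is positive definite with eigenvalue ratio at most $\Lambda/\lambda$. With $c=\sqrt{a-b^2}$ and $N=(1-r^2)^{-1/2}$, this says $a+1\le2Nc$, or equivalently

$$|b+ic-iN|\le rN.\tag{6}$$

Let $b_-$ and $b_+$ be the extreme values of $b$ on $K$. Let $a_\pm$ be the smallest values of $a$ with $(a,b_\pm)\in K$. Let $K^\uparrow$ be the part of $K$ on or above the segment joining $(a_-,b_-)$ to $(a_+,b_+)$, where "above" means larger $a$. If $b_-=b_+$, put $K^\uparrow=K$. For a pair of points $(a,b),(a',b')$, define

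$$\beta=b'-b,\qquad \nu=(b'-b)^2+(c+c')^2.\tag{7}$$

We claim that, with both maxima taken over pairs in $K^\uparrow$,

$$\max\beta\cdot\max(\beta/\nu)\le r^2.\tag{8}$$

This is trivial if $b_-=b_+$. Otherwise, increasing $a$ or $a'$ only increases $\nu$, so it suffices to consider pairs on the segment. The map $(a,b)\mapsto b+ic$ sends the segment to an arc $t+Re^{i\phi}$, with $t$ real and $0<\phi<\pi$. For angles $\phi\ge\phi'$,

$$\beta=2R\sin\tfrac{\phi+\phi'}2\sin\tfrac{\phi-\phi'}2,\qquad \nu=4R^2\sin^2\tfrac{\phi+\phi'}2,$$

and hence

$$\frac\beta\nu=\frac1{2R}\,\frac{\tan(\phi/2)-\tan(\phi'/2)}{\tan(\phi/2)+\tan(\phi'/2)}.$$

Both maxima are attained at the ends of the arc, where their product is $\sin^2((\phi-\phi')/2)$. The arc lies in the disc (6). Seen from $t$, that disc subtends a half-angle with sine $rN/|t-iN|\le r$. This proves (8).

Choose $\gamma\in(1+\alpha,p)$, set $\omega=\pi/\gamma$, and choose $r'$ with $r<r'<-\cos\omega$. By (8) and continuity, there are a closed convex neighborhood $K'$ of $K^\uparrow$ in $K$ and a constant $\kappa>0$ such that

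$$\beta/\kappa\le r'\min(1,\nu/\kappa^2)\quad\text{for all pairs in }K'.\tag{9}$$

*Step 3: the relevant coefficients lie in $K'$.* We claim that, for some $P_0$, every supergradient $(a,2b)$ of $h$ at a point with $P\le1-P_0$ has $(a,b)\in K'$.

Take supergradients $(a_j,2b_j)$ at points $(P_j,Q_j)$ with $P_j\to-\infty$ and $(a_j,b_j)\to(a,b)\in K$. It suffices to show $(a,b)\in K^\uparrow$. This is immediate if $b=b_\pm$.

Otherwise, approximate the segment of Step 2 by one whose endpoints are finite convex combinations of the points $(a_i,b_i)$. For large $j$ it contains a point $(\tilde a_j,b_j)$. Concavity and (5) give

$$a_jP_j+2b_jQ_j\le h(P_j,Q_j)\le\tilde a_jP_j+2b_jQ_j+C,$$

with $C$ independent of $j$. Hence $a_j\ge\tilde a_j-C/|P_j|$. Letting $j\to\infty$ and then refining the approximation proves the claim.

*Step 4: a barrier.* On $\mathcal O=\{(x_1,x_1',x_2):x_1<x_1',\ x_2>0\}$, put

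$$\ell=(x_1'-x_1)/\kappa,\qquad\zeta=\ell+e^{i\omega}x_2,\qquad\Phi=\operatorname{Im}\zeta^\gamma\ge0.$$

Here $\vartheta=\arg\zeta$ lies in $[0,\omega]$. The derivatives $\Phi_{\ell\ell},\Phi_{\ell2},\Phi_{22}$ equal

$$\gamma(\gamma-1)|\zeta|^{\gamma-2}\sin\big((\gamma-2)\vartheta+j\omega\big),\qquad j=0,1,2.$$

Since $(\gamma-2)\vartheta\in[\pi-2\omega,0]$ and $\pi/2<\omega<\pi$, we obtain

$$\Phi_{\ell\ell}\le0,\qquad\Phi_{22}\le0,\qquad\Phi_{\ell2}\ge c_0|\zeta|^{\gamma-2},\qquad\Phi_{\ell\ell}+\Phi_{22}=2\cos\omega\,\Phi_{\ell2},$$

with $c_0>0$. Concavity of the sine on $[0,\pi]$ also gives

$$\Phi_\ell=\gamma|\zeta|^{\gamma-1}\sin((\gamma-1)\vartheta)\ge c_0x_2|\zeta|^{\gamma-2}.$$

For a pair in $K'$, let $\mathcal D$ be the sum of the second directional derivatives along $(b,b',1)$ and $(-c,c',0)$. By (9),

$$\begin{aligned}\mathcal D\Phi&=\frac\nu{\kappa^2}\Phi_{\ell\ell}+\frac{2\beta}\kappa\Phi_{\ell2}+\Phi_{22}\\&\le2\min(1,\nu/\kappa^2)(\cos\omega+r')\,\Phi_{\ell2}\le-c_1|\zeta|^{\gamma-2},\end{aligned}$$

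with $c_1>0$ independent of the pair.

Let $J=x_2(1+x_1^2+x_1'^2+x_2^2)^{(\gamma-1)/2}$. Because $\gamma<2$,

$$|D^2J|\le C|\zeta|^{\gamma-2},\qquad|J_{x_1}|+|J_{x_1'}|\le Cx_2|\zeta|^{\gamma-2}.$$

For large $M$, the function $\Psi=M\Phi+J$ therefore satisfies

$$\mathcal D\Psi<0,\qquad\Psi_{x_1}\le0\le\Psi_{x_1'}.\tag{10}$$

*Step 5: lower bound.* For $\varepsilon>0$, consider

$$Z=z(x_1,x_2)-z(x_1',x_2)-P_0(x_1'-x_1)-\varepsilon\Psi.$$

It is nonpositive on $\partial\mathcal O$ and, by (4), outside a bounded set. Suppose it is positive somewhere. Its maximum is then attained only on a compact subset of $\mathcal O$.

Mollify $h$ at a scale less than one. Solve the mollified version of (5), with boundary data $w$, in a disc compactly contained in the half-plane and containing all the relevant points. By (A2), the solutions are smooth inside and converge to $w$ in $C^1_{\rm loc}$ as the scale tends to zero. For a small enough scale, the corresponding function $Z$ thus has an interior local maximum. We keep the same notation for these approximations.

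At that maximum, the first-order conditions and (10) give $z_1\le-P_0$ at both $(x_1,x_2)$ and $(x_1',x_2)$. Differentiating the mollified equation gives

$$az_{11}+2bz_{12}+z_{22}=0.$$

By Step 3 and convexity of $K'$, the coefficients at both points lie in $K'$. The operator $\mathcal D$ built from this pair annihilates both $z$ terms in $Z$. Hence $\mathcal DZ=-\varepsilon\mathcal D\Psi>0$, which is impossible at a maximum.

So $Z\le0$. Letting $\varepsilon\to0$ yields $w_{11}\ge-P_0$.

*Step 6: conclusion.* By (5), $z_{22}+\partial_1h(Dz)=0$ in distributions. The difference $\varphi=z(\cdot+te_1)-z$ therefore solves

$$\partial_1(a\varphi_1+2b\varphi_2)+\varphi_{22}=0$$

with measurable $(a,b)\in K$. It vanishes on the boundary and is bounded by Steps 1 and 5. By (A5), it is zero. Thus $z$ depends only on $x_2$ and is linear. Equation (5) now shows that $w_{22}$ is constant, which proves the lemma. ∎

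### B.2 The free boundary

**Proposition 2** *Let $F$ be $(\lambda,\Lambda)$-elliptic and concave or convex, with $F(0)=0$. Let $u\ge0$ belong to $W^{2,q}$ for all finite $q$ and solve $F(D^2u)=f\mathbf 1_{\{u>0\}}$ near $0\in\Sigma=\partial\{u>0\}$. Suppose that $u$ is nondecreasing in every direction of an open cone, that $f(0)>0$, and that*

$$|f(y)-f(y_0)|\le C|y-y_0|^\alpha\qquad(y_0\in\Sigma).$$

*Then $\Sigma$ is a $C^{1,\alpha}$ curve near $0$.*

**Proof.** Monotonicity makes $\Sigma$ a Lipschitz graph. We work in a neighborhood where $f\asymp1$. Comparison with a paraboloid gives the nondegeneracy estimate

$$\sup_{\mathbb D_t(y)}u\ge ct^2\qquad\big(y\in\overline{\{u>0\}}\big).$$

The Harnack inequality gives $\sup_{\mathbb D_t(y)}u\le Ct^2$ for $y\in\Sigma$.

*Step 1: blow-ups.* Let $y_j\in\Sigma$ range over a small compact neighborhood of zero, and let $t_j\to0$. By (A1), a subsequence of $u(y_j+t_jx)/t_j^2$ converges in $C^1_{\rm loc}$ to some $v$. The set $\{v>0\}$ is a Lipschitz epigraph with $0$ on its boundary, and there $F(D^2v)=\lim f(y_j)$.

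Applying (A4) to difference quotients gives $v\in W^{3,2}_{\rm loc}$ in this set. Almost everywhere,

$$\mathcal M^-(D^2v_e)\le0\le\mathcal M^+(D^2v_e)\quad\text{for all directions }e.$$

By convex separation and measurable selection, one measurable uniformly elliptic matrix $A(x)$ satisfies $\operatorname{tr}(AD^2v_e)=0$ for every $e$. For $e$ in the cone, these derivatives are positive and vanish on the boundary. By (A4) they are proportional. Thus $v$ depends on one variable, and

$$v=\tfrac12(\xi\cdot x)_+^2,\qquad F(\xi\otimes\xi)=\lim f(y_j).$$

*Step 2: the excess.* A *profile at $y_0$* is a function $U_{\xi,c}=\frac12(\xi\cdot x+c)_+^2$ with $F(\xi\otimes\xi)=f(y_0)$. Note that $|\xi|\asymp1$. Let $E(y_0,t)$ be the distance in $L^\infty(\mathbb D_t)$ from $u(y_0+\cdot)$ to the set of profiles.

Step 1 gives $E(y_0,t)=o(t^2)$ uniformly in $y_0$. By nondegeneracy and $u(y_0)=0$, a profile within $o(t^2)$ has $c=o(t)$. Whenever $|\xi|,|\xi'|\asymp1$ and $|c|,|c'|$ are small compared with $t$,

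$$\|U_{\xi,c}-U_{\xi',c'}\|_{L^\infty(\mathbb D_t)}\asymp t^2|\xi-\xi'|+t|c-c'|.\tag{11}$$

The lower bound follows by comparing square roots on a disc where $\xi\cdot x+c\asymp t$.

We claim that $E(y_0,t)\le Ct^{2+\alpha}$ uniformly, for $t$ below a fixed small $t_0$. Suppose not. Choose $(y_j,t_j)$ attaining at least half the supremum of $E(y_0,t)/t^{2+\alpha}$ over $y_0$ and $1/j\le t\le t_0$. Then $t_j\to0$. With $\varepsilon_j=E(y_j,t_j)/t_j^2$, we have

$$\varepsilon_j\to0,\qquad t_j^\alpha=o(\varepsilon_j),\qquad E(y_j,Rt_j)\le2R^{2+\alpha}\varepsilon_jt_j^2\quad(1\le R\le t_0/t_j).$$

Let $u_j(x)=u(y_j+t_jx)/t_j^2$, and let $U_j=U_{\xi_j,c_j}$ be a profile within $2\varepsilon_j$ of $u_j$ on $\mathbb D_1$. Put $w_j=(u_j-U_j)/\varepsilon_j$. Summing (11) over dyadic scales gives

$$|w_j|\le CR^{2+\alpha}\quad\text{on }\mathbb D_R$$

for each fixed $R\ge1$ and all large $j$, with $C$ independent of $R$.

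*Step 3: linearization.* After passing to a subsequence and rotating, $\xi_j\to|\xi|e_2$ and $c_j\to0$. Moreover, the operators

$$G_j(M)=\big[F(\xi_j\otimes\xi_j+\varepsilon_jM)-f(y_j)\big]/\varepsilon_j$$

converge locally uniformly to an operator $G$ as in Lemma 1.

On compact subsets of $\{x_2>0\}$, we have $G_j(D^2w_j)\to0$. On compact subsets of $\{x_2<0\}$, nondegeneracy gives $w_j=0$ for large $j$.

Where $w_j>0$ we have $u_j>0$, and where $w_j<0$ we have $U_j>0$. Comparing the equations in each case shows that $\mathcal M^+(D^2|w_j|)\ge-o(1)$ locally, in the viscosity sense. By (A3), for every $\iota>0$ and large $j$,

$$|w_j|\le C_R(x_2+\iota)_+\quad\text{on }\mathbb D_R.$$

Together with interior Hölder estimates, this gives a subsequence converging locally uniformly in the whole plane. Lemma 1 identifies the limit as

$$w=(x_2)_+(a\cdot x+a_0),\qquad G(a\otimes e_2+e_2\otimes a)=0.$$

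Set $\tilde\xi_j=\xi_j+\varepsilon_ja/|\xi|$ and $\tilde c_j=c_j+\varepsilon_ja_0/|\xi|$. Then

$$F(\tilde\xi_j\otimes\tilde\xi_j)=f(y_j)+o(\varepsilon_j),\qquad U_{\tilde\xi_j,\tilde c_j}=U_j+\varepsilon_jw+o(\varepsilon_j)\ \text{ on }\mathbb D_1.$$

Multiplying $\tilde\xi_j$ by a suitable factor $1+o(\varepsilon_j)$ produces a profile within $o(\varepsilon_j)$ of $u_j$. This contradicts the definition of $\varepsilon_j$ and proves the claim.

*Step 4: conclusion.* Summing (11) over shrinking dyadic scales gives vectors $\xi(y_0)$ with

$$\big|u(y)-\tfrac12(\xi(y_0)\cdot(y-y_0))_+^2\big|\le C|y-y_0|^{2+\alpha}.$$

Compare these expansions at $y_0,y_1\in\Sigma$ on a disc whose radius is a fixed large multiple of $|y_1-y_0|$. By (11),

$$|\xi(y_1)-\xi(y_0)|\le C|y_1-y_0|^\alpha,\qquad|\xi(y_1)\cdot(y_1-y_0)|\le C|y_1-y_0|^{1+\alpha}.$$

Hence the Lipschitz graph $\Sigma$ has a $C^\alpha$ normal. ∎

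## C Proofs

### C.1 Proposition 1

**Proof.** On $\mathbb D_j$, solve

$$H(u_j)=k^+\min(1,ju_j^+)-k^-$$

with zero boundary values. The constants $0$ and $I$ are a subsolution and a supersolution, so $0\le u_j\le I$. Since $|H(u_j)|\le|k|$, (A1) gives a subsequential limit $\tilde u\in W^{2,q}_{\rm loc}$. By stability, $H(\tilde u)\le k$, with equality on $\{\tilde u>0\}$. On $\{\tilde u=0\}$ its first and second derivatives vanish a.e., so $H(\tilde u)=0$ a.e. there.

Apply (A6) to $e^{-\rho t}\tilde u(X_t)$, localize, and use boundedness of $\tilde u$ and integrability of discounted profits. Under every prior, $L^{A_t}\tilde u\ge k$ until the first zero of $\tilde u$. Stopping there earns at least $\tilde u$ in (2).

A Borel minimizer $A(\cdot)$ exists, and (A6) supplies a corresponding prior. Under it, $L^{A_t}\tilde u\le k$, so no stopping time earns more than $\tilde u$. Thus $u=\tilde u$, and we have the asserted saddle point.

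Formula (2) shows that

$$0\le-u_{y_i}\le x_i/(\rho-\mu).$$

Fix a constant covariance and drop one stream from (2). This bounds $u$ by a classical one-stream premium, which vanishes at high profit. Hence $x_1$ and $x_2$ are bounded on $\{u>0\}$. In particular, $Du$ and $H(u)$ are globally bounded.

In the smooth domain $\{k<0\}$, the function $u$ is a nonnegative strict supersolution, so it is positive. Hopf's lemma excludes a zero on the boundary of that domain, because $Du=0$ at every zero. Thus $k>0$ on $\{u=0\}$.

Finally, $\{u=0\}$ is a nonempty proper closed set, stable under increases in either $y_i$. It is therefore of the form $\{s\ge s^*(\delta)\}$, with $s^*$ 1-Lipschitz. ∎

We will use two comparison statements. Let $w\in W^{2,q}_{\rm loc}$, $q>2$, be continuous on the closure of a bounded open set.

- **(a)** If $w\ge0$, $H(w)\le k$, and $w\ge u$ on the boundary, then $w\ge u$.
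- **(b)** If $H(w)\ge k$ on $\{w>0\}$ and $w\le u$ on the boundary, then $w\le u$.

Both follow from the Alexandrov maximum principle on the set where the conclusion fails, using $H(v)-H(w)\le\max_AL^A(v-w)$.

### C.2 Theorem 1

**Proof.** The operator $F(M)=\min_{A\in\Theta}\frac12\operatorname{tr}(AM)$ is concave and $(\underline\sigma^2/2,\overline\sigma^2/2)$-elliptic. By Proposition 1,

$$F(D^2u)=f\mathbf 1_{\{u>0\}},\qquad|f-k|\le C(u+|Du|).$$

The function $u$ is locally $C^{1,\alpha}$ and vanishes with its gradient on the free boundary, where $k>0$. It is nondecreasing in all directions of the negative quadrant. Proposition 2 therefore applies at every free boundary point. ∎

### C.3 Theorem 2

**Proof.** In the coordinates $(s,\delta)$, we have $k=2e^s\cosh\delta-\rho I$. The operator for $A^\theta$ is

$$L^\theta=\tfrac m4(\partial_{ss}+\partial_{\delta\delta})+(\mu-\tfrac m2)\partial_s-\rho-\tfrac{mr\theta}2(\partial_s-1)\partial_\delta.$$

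With $\psi=u_s-u$, it follows that

$$H(u)=L^0u-\tfrac{mr}2|\psi_\delta|.\tag{12}$$

By symmetry, $u$ is even in $\delta$.

*Step 1: monotonicity of $u$.* Fix $t>0$, and let a tilde denote reflection in the line $\delta=t$. The operator $H$ is invariant under this reflection. On $\{\delta>t\}$ we thus have $H(\tilde u)\le\tilde k\le k$.

For large $C$, $L^\theta(C+|y|^2)\le0$ for all $\theta$. Apply (a) to $\tilde u+\varepsilon(C+|y|^2)$ on large half-discs, and let $\varepsilon\to0$. This gives $u\le\tilde u$ on $\{\delta>t\}$. Hence $u$ and $s^*$ are nonincreasing in $\delta>0$.

*Step 2: the worst case.* The function $\psi$ is bounded, continuous and nonpositive, and vanishes on $\{u=0\}$. By (A1), its gradient is uniformly bounded in $L^2$ on unit discs. Applying $\partial_s-1$ to the HJB equation gives, weakly on $\{u>0\}$,

$$L^0\psi-\tfrac{mr}2(\partial_s-1)|\psi_\delta|=\rho I.$$

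Let $\varphi=\tilde\psi-\psi$ on $\{\delta>t\}$. Where $\varphi>0$, we have $\psi<0$ and hence $\tilde u\ge u>0$. On this set, both $\psi$ and $\tilde\psi$ solve the last equation, so

$$L^0\varphi-\tfrac{mr}2(\partial_s-1)(\theta\varphi_\delta)=0$$

for some measurable $\theta$ with $|\theta|\le1$. This divergence-form equation is uniformly elliptic because $r<1$.

Test it with $(\varphi^+)^ne^{-|y|}$, which vanishes on the boundary of the set. Integrating over that set gives

$$cn\int\varphi^{n-1}|D\varphi|^2e^{-|y|}+\rho\int\varphi^{n+1}e^{-|y|}\le C\int\varphi^n|D\varphi|e^{-|y|},$$

with $c,C>0$ independent of $n$. For large $n$, Young's inequality forces $\varphi^+=0$.

Thus $\psi_\delta\ge0$ for $\delta>0$. By (12) and symmetry, $\theta=\operatorname{sign}\delta$ attains the minimum a.e. Proposition 1 now proves (i).

*Step 3: the corner.* In $D=\{\delta>0,\ s<s^*(\delta)\}$, we have the constant-coefficient equation $L^1u=k$. The function $v=-u_\delta$ is nonnegative, vanishes continuously on $\partial D$, and satisfies

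$$L^1v=-2e^s\sinh\delta<0.$$

In particular, $v>0$ in $D$.

Put $\omega=\pi/p$ and $\zeta=\delta+e^{i\omega}(s^*(0)-s)$. Since $\cos\omega=-r$, the principal part of $L^1$ is a positive multiple of the Laplacian in $\zeta$. By Step 1, $D$ lies in the sector $0<\vartheta=\arg\zeta<\omega$.

Fix $\alpha\in(0,p-1)$. Theorem 1 and evenness give $0\le s^*(0)-s^*(\delta)\le C|\delta|^{1+\alpha}$. Choose $\gamma\in(p,p+\alpha)$ and set

$$\Phi=\operatorname{Im}\zeta^p,\qquad J=-|\zeta|^\gamma\Big[\cos\big(\gamma(\vartheta-\tfrac\omega2)\big)+\tfrac12\big|\cos\tfrac{\gamma\omega}2\big|\Big].$$

Since $\pi/2<\gamma\omega/2<\pi$, we have $J\ge c|\zeta|^\gamma$ near both sides of the sector. Also, $\Delta_\zeta J$ is a negative multiple of $|\zeta|^{\gamma-2}$, while $|L^1\Phi|\le C|\zeta|^{p-1}$. For small $|\zeta|$, therefore,

$$L^1(\Phi+J)\le-c|\zeta|^{\gamma-2},\qquad L^1(\Phi-J)\ge0,\qquad\Phi+J\ge c|\zeta|^\gamma.$$

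On $\partial D$ we have $\Phi=O(|\zeta|^{p+\alpha})$. Hence $\Phi-J<0$ on $\partial D$ near the vertex, apart from the vertex itself.

Apply the maximum principle in $D\cap\{|\zeta|<R\}$ for a small fixed $R$. Choosing the constants to order the functions on the outer arc, we get

$$c(\Phi-J)\le v\le C(\Phi+J).$$

Near the vertex, $v\le C|\zeta|^p$ throughout $D$, and $v\ge c|\zeta|^p$ in each closed interior subsector.

*Step 4: the trigger.* For small $\delta>0$, rescale around $(s^*(\delta),\delta)$ by the length $\delta$, and divide $v$ by $\delta^p$. In a fixed small disc, the rescaled boundaries are uniformly $C^{1,\alpha}$ and converge to a line. The rescaled functions are bounded by Step 3, and their right-hand sides tend to zero.

By (A5), they are bounded in $C^{1,\alpha}$ up to the boundary. Every subsequential limit solves the principal-part equation in a half-disc and vanishes on the diameter. It is positive by Step 3, so its normal derivative is nonzero by Hopf's lemma. Consequently,

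$$|v_s(s^*(\delta),\delta)|\asymp\delta^{p-1}.\tag{13}$$

Applying (A5) to $u_s$ as well shows that $u$ is $C^2$ up to this part of the boundary. Write $b=(s^*)'(\delta)\le0$. Differentiating $u_s=u_\delta=0$ along the boundary gives $u_{s\delta}=-bu_{ss}$ and $u_{\delta\delta}=b^2u_{ss}$. The equation there becomes

$$\tfrac m4(1+2rb+b^2)\,u_{ss}=k.$$

Thus $u_{ss}\asymp1$, and (13) gives $-b\asymp\delta^{p-1}$. Integrating, $s^*(0)-s^*(\delta)\asymp|\delta|^p$. Since $\cosh\delta=1+O(\delta^2)$ and $p<2$, this proves (ii).

For (iii), take a trigger point $x=(x_1,x_2)$ with small $\delta\ne0$, and let $x'=(x_2,x_1)$. Both lie in the investment region. Their midpoint has composition zero and total profit $T(\delta)<T(0)$, so it does not. Since $g$ is affine,

$$V\big(\tfrac{x+x'}2\big)>g\big(\tfrac{x+x'}2\big)=\tfrac12\big(V(x)+V(x')\big).\qquad∎$$

### C.4 Theorem 3

**Proof.** Fix $\eta$, put $n=\sqrt{1+2\eta/m}$, and let $\varepsilon=\sqrt{m/(4\rho)}$ tend to zero. Introduce variables $\xi,\nu$ and a rescaled premium by

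$$x_1+x_2=\rho I(1+\varepsilon-\varepsilon\xi),\qquad x_1-x_2=\rho I\varepsilon\nu,\qquad\hat u=\frac u{\varepsilon I}\in[0,1/\varepsilon].$$

We work in the square $|\xi|,|\nu|\le R=\varepsilon^{-1/4}$.

*Step 1: expansion.* Since $\mu=0$, the operator in the original variables is $\frac12\sum A_{ij}x_ix_j\partial_{x_ix_j}-\rho$. After division by $\rho I\varepsilon$, the flow $k$ becomes $1-\xi$, and the operator for scenario $\theta$ becomes

$$\mathcal G^\theta=a_{11}\partial_{\xi\xi}+2a_{12}\partial_{\xi\nu}+a_{22}\partial_{\nu\nu}-1,$$

where

$$a_{11}=1+2\varepsilon(1-\xi-\theta r\nu)+O(\varepsilon^2R^2),\qquad a_{12}=\theta r+O(\varepsilon R),\qquad a_{22}=n^2+O(\varepsilon R).$$

Let $U(\xi)=\xi-1+e^{-\xi}$ for $\xi\ge0$, and $U=0$ otherwise. It is $C^{1,1}$ and solves $U''-U=1-\xi$ on the positive half-line.

Let $\psi$ be smooth and bounded below, with bounded first and second derivatives, and set $U_\psi=U(\xi-\varepsilon\psi)$. On $\{U_\psi>0\}$, the chain rule gives

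$$\mathcal G^\theta U_\psi-(1-\xi)=\varepsilon S^\theta[\psi]+O(\varepsilon^{3/2}),\tag{14}$$

where

$$S^\theta[\psi]=2e^{-\xi}(1-\xi-\theta r\nu)-\mathcal L^\theta\big((1-e^{-\xi})\psi\big),\qquad\mathcal L^\theta=\partial_{\xi\xi}+2\theta r\partial_{\xi\nu}+n^2\partial_{\nu\nu}-1.$$

To control the boundary of the square, use

$$\mathcal E=\frac2\varepsilon e^{-R/(2n)}\Big(\cosh\frac\xi{2n}+\cosh\frac\nu{2n}\Big).$$

For small $\varepsilon$, it satisfies $\mathcal G^\theta\mathcal E\le0$ for all $\theta$. It is at least $1/\varepsilon$ on the boundary and is $o(\varepsilon^2)$ on bounded sets.

*Step 2: a lower bound without the added risk.* Let $\eta=0$, so that $n=1$, and take $\psi=9+2\sqrt{1+\nu^2}$. For $\xi\ge0$ and all $\theta$,

$$S^\theta[\psi]=\psi+2e^{-\xi}(1-\xi-\theta r\nu-\theta r\psi_\nu)-(1-e^{-\xi})\psi_{\nu\nu}\ge1,$$

because $|\psi_\nu|\le2$, $\psi_{\nu\nu}\le2$ and $e^{-\xi}(1-\xi)\ge-1$.

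By (14) and comparison (b), $\hat u\ge U_\psi-\mathcal E$. At $(12\varepsilon,0)$, the right-hand side is $U(\varepsilon)-o(\varepsilon^2)>0$. Therefore

$$T_0(0)>\rho I(1+\varepsilon-12\varepsilon^2).\tag{15}$$

*Step 3: an upper bound with the added risk.* Let $\phi(\xi)=\xi e^{-\xi^2}$. Fix a smooth, nonnegative, compactly supported function $\chi$ with $\chi(t)=\cosh3t$ on $[-1,1]$. Take

$$\psi=20\,\frac{\phi(\xi)}{1-e^{-\xi}}\,\chi(\nu/n)-4.$$

This function is smooth and bounded, with bounded derivatives, and $\psi(0,0)=16$.

For $\xi\ge0$ we have $\phi''-\phi\ge-7\phi$, while $\chi''=9\chi$ on $[-1,1]$. Also, $\phi,\phi',\phi''$ are $O(e^{-\xi})$ for $\xi\ge0$. Hence, for an absolute constant $C_0$,

$$\mathcal L^\theta\big(\phi(\xi)\chi(\nu/n)\big)\ge-C_0e^{-\xi}\big(n^{-1}+\mathbf 1_{\{|\nu|>n\}}\big).$$

Choose $\theta=\operatorname{sign}\nu$ and use $\mathcal L^\theta(1-e^{-\xi})=-1$. For $\xi\ge0$,

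$$S^\theta[\psi]\le-2+\frac{20C_0}n+e^{-\xi}\big(20C_0\mathbf 1_{\{|\nu|>n\}}-2r|\nu|\big)\le-1,$$

provided that $n\ge20C_0/r$. This condition defines $\eta_0$.

The set $\{U_\psi>0\}$ also contains points with $-4\varepsilon<\xi<0$. There the last bound holds up to an error $O(\varepsilon R)$. Where $U_\psi=0$, we have $\xi\le C\varepsilon$, so $\mathcal G^\theta U_\psi=0\le1-\xi$ a.e. Thus (14) and comparison (a) give $\hat u\le U_\psi+\mathcal E$.

On the disc of radius $\varepsilon$ about $(14\varepsilon,0)$, we have $U_\psi=0$ and hence $\hat u=o(\varepsilon^2)$. For a small fixed $c>0$, the paraboloid $c((\xi-14\varepsilon)^2+\nu^2)$ satisfies the hypotheses of (a) on this disc. It follows that $\hat u(14\varepsilon,0)=0$, so

$$T_\eta(0)\le\rho I(1+\varepsilon-14\varepsilon^2).$$

Together with (15), this gives $T_0(0)-T_\eta(0)>2\rho I\varepsilon^2=mI/2$. At the states described in the theorem, $V_\eta=g<V_0$. ∎

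## References

Bar-Ilan, A. and W. C. Strange. Investment lags. *American Economic Review*, 86, 1996.

Bayraktar, E. and S. Yao. On the robust optimal stopping problem. *SIAM Journal on Control and Optimization*, 52, 2014.

Caffarelli, L. A. The regularity of free boundaries in higher dimensions. *Acta Mathematica*, 139, 1977.

Caffarelli, L. A. and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

Caffarelli, L., D. De Silva and O. Savin. Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D. *Archive for Rational Mechanics and Analysis*, 228, 2018.

Cao, Y. and D. Li. Global solutions to the fully nonlinear obstacle problem. arXiv:2610.15313, 2026.

Christensen, S. and L. H. R. Alvarez E. A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429, 2019.

Couanau, Q. Optimal stopping and real options under volatility ambiguity. Preliminary draft.

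Crandall, M. G., H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27, 1992.

Dammann, F. and G. Ferrari. On an irreversible investment problem with two-factor uncertainty. *Quantitative Finance*, 22, 2022.

De Silva, D. Free boundary regularity for a problem with right hand side. *Interfaces and Free Boundaries*, 13, 2011.

De Silva, D. and O. Savin. A short proof of boundary Harnack principle. *Journal of Differential Equations*, 269, 2020. arXiv:1909.00062.

Ekström, E., S. Janson and J. Tysk. Superreplication of options on several underlying assets. *Journal of Applied Probability*, 42, 2005.

Fernholz, E. R., T. Ichiba, I. Karatzas and V. Prokaj. Planar diffusions with rank-based characteristics and perturbed Tanaka equations. *Probability Theory and Related Fields*, 156, 2013.

Figalli, A. and H. Shahgholian. A general class of free boundary problems for fully nonlinear elliptic equations. *Archive for Rational Mechanics and Analysis*, 213, 2014.

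Gidas, B., W.-M. Ni and L. Nirenberg. Symmetry and related properties via the maximum principle. *Communications in Mathematical Physics*, 68, 1979.

Gilbarg, D. and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Goffi, A. On the smoothness of solutions of fully nonlinear second order equations in the plane. arXiv:2512.00951, 2025.

Ishii, H. and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *Journal of Differential Equations*, 83, 1990.

Kinderlehrer, D. and L. Nirenberg. Regularity in free boundary problems. *Annali della Scuola Normale Superiore di Pisa*, 4, 1977.

Krylov, N. V. *Controlled Diffusion Processes*. Springer, 1980.

Lee, K.-A. *Obstacle Problems for the Fully Nonlinear Elliptic Operators*. PhD thesis, New York University, 1998.

Lee, K.-A. and H. Shahgholian. Regularity of a free boundary for viscosity solutions of nonlinear elliptic equations. *Communications on Pure and Applied Mathematics*, 54, 2001.

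Lindvall, T. and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

McDonald, R. and D. Siegel. The value of waiting to invest. *Quarterly Journal of Economics*, 101, 1986.

Nutz, M. and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Annals of Applied Probability*, 25, 2015.

Olsen, T. E. and G. Stensland. On optimal timing of investment when cost components are additive and follow geometric diffusions. *Journal of Economic Dynamics and Control*, 16, 1992.

Serra, J. Regularity for fully nonlinear nonlocal parabolic equations with rough kernels. *Calculus of Variations and Partial Differential Equations*, 54, 2015.

Silvestre, L. and B. Sirakov. Boundary regularity for viscosity solutions of fully nonlinear elliptic equations. *Communications in Partial Differential Equations*, 39, 2014.

Święch, A. $W^{1,p}$-interior estimates for solutions of fully nonlinear, uniformly elliptic equations. *Advances in Differential Equations*, 2, 1997.

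Talenti, G. Equazioni lineari ellittiche in due variabili. *Le Matematiche*, 21, 1966.
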